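# The minimax regret of polynomial bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization of an unknown bounded polynomial of degree $p$ in $d$ variables. Treating the polynomial as a linear function of its monomials gives regret $\tilde{\mathcal O}(d^{(p+1)/2}\sqrt n)$ after $n$ rounds. The best known lower bound is $\Omega(d^{p/2}\sqrt n)$, and for rank-one polynomials this smaller rate is the correct one. We close the gap for every fixed $p\ge 3$. The minimax regret is $\Theta(\min\{n,\,d^{(p+1)/2}\sqrt n\})$, with no logarithmic factors, on the ball, on the sphere and on every exponentially large subset of the hypercube. The lower bound holds for a fixed polynomial observed in Gaussian noise, and it also determines the adversarial rate up to logarithms. It rests on a new lower bound for tensor PCA: at any constant signal-to-noise ratio, recovering the spike of an order-$p$ tensor takes $\Omega(d^p)$ linear measurements, even if they are exact and chosen adaptively.

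## 1 Introduction

In a bandit optimization problem, a player repeatedly chooses a point in a set $\mathcal A\subset\mathbb R^d$ and sees a noisy value of an unknown reward function at that point. Performance is measured by the *regret*, the reward lost relative to always playing a maximizer. For linear rewards on the ball or the hypercube, the optimal regret after $n$ rounds is of order $d\sqrt n$.

The next natural class is that of polynomials of degree $p$. These rewards need not be concave, and they include several familiar models:

1. **Two-layer networks** $\sum_i c_i\langle w_i,x\rangle^p$ of arbitrary width.
2. **Combinatorial rewards** on $\{0,1\}^d$ with interactions among $p$ items at a time, such as hypergraph cuts and weighted constraint satisfaction.
3. **Tensor rewards** $\langle T,x_1\otimes\cdots\otimes x_p\rangle$, where the player picks $p$ unit vectors.
4. **Kernel rewards** from the Hilbert space of the polynomial kernel.

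A polynomial is linear in its $\mathcal O(d^p)$ monomials, and the action set can be replaced by a net of $e^{\tilde{\mathcal O}(d)}$ points. A linear bandit algorithm then has regret $\tilde{\mathcal O}(\sqrt{d^p\cdot d\cdot n})$. This reduction ignores almost all of the algebraic structure. For low-rank polynomials it is known to be wasteful, because an adaptive player can amplify a faint correlation with the optimum and save the factor $\sqrt d$. We ask whether that saving is possible for general polynomials, and show that from degree three onward it is not.

### 1.1 Related Work

The rate for linear rewards is due to Dani et al. (2008) and Rusmevichientong and Tsitsiklis (2010). With $N$ actions in dimension $D$, regret of order $\sqrt{Dn\log N}$ is attained by exponential weights (Bubeck et al., 2012) and, up to logarithms, by phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Valko et al. (2013) obtained bounds of this type in the feature space of a kernel for stochastic rewards. Pacchiano et al. (2018) and Zhang et al. (2026) did so for adversarial rewards. For polynomials these methods give $\tilde{\mathcal O}(d^{(p+1)/2}\sqrt n)$.

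The closest work is that of Huang et al. (2021). They prove an $\Omega(d^{p/2}\sqrt n)$ lower bound using rank-one polynomials, and match its dependence on $d$ for several low-rank classes using zeroth-order gradient methods. Rajaraman et al. (2024) analyze the underlying amplification for general ridge functions. Han et al. (2021) treat polynomial links on subsets of a fixed size. Ma and Scarlett (2026) prove general kernel bandit lower bounds of order $\sqrt{n\gamma_n}$ up to logarithms, where $\gamma_n$ is the maximum information gain. For the polynomial kernel $\gamma_n=\mathcal O(d^p\log n)$, so a bound of that form also stops at $d^{p/2}\sqrt n$. We know of no larger lower bound for any $p\ge3$. Quadratic rewards have a separate literature, under the names bandit PCA and bandit phase retrieval (Kotłowski and Neu, 2019; Lattimore and Hao, 2021; Blanchard et al., 2026).

Our hard instance is the asymmetric form of the spiked tensor model of Montanari and Richard (2014). Dudeja and Hsu (2021) prove statistical query lower bounds for that model. Lower bounds against adaptive measurements are known for sparse vectors (Arias-Castro et al., 2013) and for spiked matrices (Simchowitz et al., 2018; Kacham and Woodruff, 2023). Like Simchowitz et al., we use a likelihood ratio that is truncated when the queries begin to correlate with the spike. For a matrix with a large constant spike, such an argument can only show that the correlation grows at most geometrically, as it does under the power method. For tensors we show that it stays small until a constant fraction of the tensor has been measured.

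#### Contributions

Our main result is a regret lower bound of order $\min\{n,d^{(p+1)/2}\sqrt n\}$ for every $p\ge3$ (Theorem 6). It holds on every action set whose Gaussian width is comparable to that of the ball. We also remove the logarithm from the known upper bound (Theorem 8), which determines the minimax regret up to constants. Finally, we prove a tight $\Omega(d^p)$ bound on the number of adaptive linear measurements needed for tensor PCA, or for any constant-factor rank-one approximation (Theorem 11).

#### Organization of the Paper

Section 2 constructs the hard polynomial and states the lower bounds. Section 3 gives the matching algorithm and the resulting minimax rates. Section 4 treats tensor PCA. The proofs are in the appendix.

### 1.2 Notation, main definitions and setting

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, let $\mu$ be the uniform measure on its boundary, and let $\mathcal A\subset\mathbb B$ be compact and non-empty. We write $\mathcal V=(\mathbb R^d)^{\otimes p}$, with the entrywise inner product and the Frobenius norm $\|\cdot\|$. The injective norm $\|T\|_{\rm inj}$ is the maximum of $\langle T,v_1\otimes\cdots\otimes v_p\rangle$ over unit vectors $v_i$. The map $\Phi:\mathbb R^d\to\mathbb R^D$ lists the $D=\binom{d+p}{p}$ monomials of degree at most $p$.

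In round $t$ the player chooses $x_t\in\mathcal A$, possibly at random, and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent standard Gaussians.

**Definition 1 (Minimax regret).** Let $\mathcal F$ be the set of polynomials of degree at most $p$ with $|f|\le1$ on $\mathcal A$. Then
$$\mathcal R_n^*=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^n\Big(\max_{\mathcal A}f-f(x_t)\Big).$$

The lower bound needs the action set to be large in the following sense.

**Definition 2 (Wide sets).** For $\omega\in(0,1]$, the set $\mathcal A$ is *$\omega$-wide* if $\mathbb E\max_{x\in\mathcal A}\langle g,x\rangle\ge\omega\sqrt d$, where $g\sim N(0,I_d)$.

The hypercube $\{\pm d^{-1/2}\}^d$ is $\sqrt{2/\pi}$-wide, and hence so are the sphere and the ball. Any subset of this hypercube with at least $e^{cd}$ points is $\omega$-wide for some $\omega=\omega(c)$ (Lemma 15). Invertible affine maps preserve degree, so $\{0,1\}^d$ and its exponentially large subsets are covered as well.

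## 2 Lower Bound under Bandit Feedback

### 2.1 Construction of the hard polynomial

Draw $u_1,\dots,u_p$ independently from $\mu$. Independently, draw $W\in\mathcal V$ with i.i.d. standard Gaussian entries. For a constant $\lambda\ge1$ and a scale $\sigma>0$, set
$$\Theta=u_1\otimes\cdots\otimes u_p,\qquad T=\lambda\sqrt d\,\Theta+W,\qquad f_T(x)=\sigma\langle T,x^{\otimes p}\rangle.\tag{1}$$

The injective norm of $W$ is of order $\sqrt d$. When $\lambda$ is large, a good action must therefore correlate with the spike $\Theta$. The tensor $W$ is drawn once and is part of the reward. Repeating a query averages away the observation noise but leaves $W$ in place, so the information available in any one direction of $\mathcal V$ is capped. The next definition isolates this cap.

**Definition 3 (Sensing rule).** A *sensing rule with budget $\tau$* consists of an integer $N$ and measurable maps $a_t:\mathbb R^{t-1}\to\mathcal V$ for $t\le N$ and $\hat\Theta:\mathbb R^N\to\mathcal V$. For every $z\in\mathbb R^N$ they must satisfy
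$$\Pi(z):=\sum_{t=1}^Na_t(z_{<t})\,a_t(z_{<t})^\top\preceq I,\qquad \operatorname{tr}\Pi(z)\le\tau,\qquad\|\hat\Theta(z)\|\le1.$$
The rule observes $z_t=\lambda\sqrt d\,\langle a_t,\Theta\rangle+\xi_t$, with fresh standard Gaussian noise $\xi_t$, and outputs $\hat\Theta(z)$.

**Lemma 4.** *Suppose a deterministic algorithm makes $n$ noisy evaluations of $f_T$ in $\mathbb B$ and outputs $\hat x\in\mathbb B$. Then there is a sensing rule with budget $n\sigma^2$ for which $(\Theta,\hat\Theta)$ has the same law as $(\Theta,\hat x^{\otimes p})$.*

### 2.2 Adaptive Sensing of a Spiked Tensor

The following theorem is the core of the paper.

**Theorem 5** (Proof in Appendix A)**.** *Let $p\ge3$, $\lambda\ge1$ and $\gamma\in(0,1]$. Define*
$$r=\frac{\gamma}{2^{11}p^2\lambda^4},\qquad q=\frac r{8\lambda^2},\qquad\delta=\frac{(\gamma q/8)^2}{p^p}.$$
*If $d\ge\max\{\frac{16}r\log\frac2{r^3},\ \delta^{-1/p}\}$, then every sensing rule with budget $\delta d^p$ satisfies $\mathbb E\langle\Theta,\hat\Theta\rangle^2\le\gamma$.*

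Here is the idea. Suppose the measurements have captured a fraction $q=\langle\Theta,\Pi\Theta\rangle$ of the energy of the spike. They then carry about $\lambda^2qd$ nats of information about $(u_1,\dots,u_p)$. That would be enough to raise the captured fraction to about $\lambda^2q$, so the total information gives no useful bound.

We track instead the information about each factor *separately*. To learn about $u_1$, the measurements must correlate with at least two other unknown factors. This makes the information about $u_1$ quadratic in $q$, of order $\lambda^6q^2d$. We then show that the captured energy is controlled by these single-factor quantities, however dependent the factors are under the posterior. The result is an inequality of the form $q\lesssim\sqrt\delta+\lambda^6q^2$, which prevents $q$ from reaching a small constant.

### 2.3 Optimization and Regret Lower Bounds

**Theorem 6** (Proof in Appendix B)**.** *Let $p\ge3$ and $\omega\in(0,1]$. There are $c>0$ and $d_0$, depending only on $p$ and $\omega$, such that the following holds for all $d\ge d_0$, all $\omega$-wide $\mathcal A$ and all $n\ge1$.*

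*For every algorithm that makes $n$ noisy evaluations in $\mathbb B$ and outputs $\hat x\in\mathcal A$, there is a homogeneous polynomial $f$ of degree $p$, with $|f|\le1$ on $\mathbb B$, such that*
$$\mathbb P\left(\max_{\mathcal A}f-f(\hat x)\ge c\min\Big\{1,\sqrt{d^{p+1}/n}\Big\}\right)\ge\frac12.$$
*In particular, $\mathcal R^*_n\ge\frac c2\min\{n,\ d^{(p+1)/2}\sqrt n\}$. If $n\ge d^{2p}$, then $f$ can also be taken to have norm at most one in the Hilbert space of the kernel $\langle x,y\rangle^p$.*

**Remark 7.** The condition $p\ge3$ is needed. For a quadratic form on the sphere, the noisy power method reaches any constant accuracy with $\tilde{\mathcal O}(d^2)$ evaluations (Hardt and Price, 2014; Huang et al., 2021). The first conclusion of Theorem 6 with $p=2$ would require $\Omega(d^3)$.

## 3 Matching Upper Bound

### 3.1 Algorithm and Regret Bound

Algorithm 1 is standard phased elimination in the feature space. The one change in the analysis is that we bound the estimation error by a VC-dimension argument in place of a union bound over a net. This removes the logarithm.

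Call a probability measure $\pi$ on a compact set $S$ a *good design* if it has at most $4D$ atoms and the matrix $A_\pi=\mathbb E_\pi\Phi\Phi^\top$ satisfies
$$\Phi(x)\in\operatorname{range}A_\pi\quad\text{and}\quad\Phi(x)^\top A_\pi^\dagger\Phi(x)\le9D\qquad\text{for all }x\in S.$$
Good designs always exist (Lemma 16). Let $\Gamma=C_0\sqrt{d\log(2p)}\ge1$, where $C_0$ is the universal constant of Lemma 17.

> **Algorithm 1: Phased elimination for polynomial rewards**
>
> Set $S_1=\mathcal A$, $\epsilon_*=\Gamma\sqrt{D/n}$ and $L=\max\{0,\lceil\log_2(1/\epsilon_*)\rceil\}$. Stop whenever $n$ rounds have been played.
>
> For $\ell=1,\dots,L$:
> 1. Set $\epsilon_\ell=2^{-\ell}$ and $n_\ell=9D\,(\Gamma+2\sqrt{L-\ell})^2/\epsilon_\ell^2$.
> 2. Take a good design $\pi$ on $S_\ell$ and play each atom $x$ exactly $\lceil n_\ell\pi(x)\rceil$ times.
> 3. Fit a polynomial $\hat f_\ell$ of degree at most $p$ to these observations by least squares.
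> 4. Set $S_{\ell+1}=\{x\in S_\ell:\hat f_\ell(x)\ge\max_{S_\ell}\hat f_\ell-2\epsilon_\ell\}$.
>
> Play any point of $S_{L+1}$ in the remaining rounds.

**Theorem 8** (Proof in Appendix C)**.** *For all $d,p,n\ge1$, every compact $\mathcal A$ and every $f\in\mathcal F$, the expected regret of Algorithm 1 is at most $C\sqrt{D\,d\log(2p)\,n}$, where $C$ is universal.*

### 3.2 Minimax Rates

The regret never exceeds $2n$, and $D\le(d+1)^p$. Theorems 6 and 8 therefore give the following.

**Corollary 9.** *Let $p\ge3$, let $\mathcal A$ be $\omega$-wide and let $d\ge d_0(p,\omega)$. For every $n\ge1$,*
$$\mathcal R_n^*\asymp\min\big\{n,\ d^{(p+1)/2}\sqrt n\big\},$$
*with constants depending only on $p$ and $\omega$. For $n\ge d^{2p}$ the same rate holds when $\mathcal F$ is replaced by the unit ball of the Hilbert space of the kernel $\langle x,y\rangle^p$.*

In the adversarial problem, a sequence $f_1,\dots,f_n\in\mathcal F$ is fixed in advance and the player sees $f_t(x_t)$ without noise. Regret is measured against the best fixed action. Write $\mathcal R_n^{\rm adv}$ for the minimax expected regret.

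**Corollary 10** (Proof in Appendix C)**.** *Let $p\ge3$, let $\mathcal A$ be $\omega$-wide and let $d$ be large enough in terms of $p$ and $\omega$. For $n\ge d^{p+1}$,*
$$d^{(p+1)/2}\sqrt{n/\log n}\ \lesssim\ \mathcal R_n^{\rm adv}\ \lesssim\ d^{(p+1)/2}\sqrt{n\log n}.$$

Thus for $p\ge3$ the reduction to linear bandits loses nothing in the worst case. Up to logarithms, a single fixed polynomial is already as hard as an arbitrary sequence of them.

## 4 Application: Tensor PCA from Linear Measurements

Suppose an algorithm may choose any $A\in\mathcal V$, depending on earlier answers, and receive $\langle T,A\rangle$ exactly. Its running time is unrestricted.

**Theorem 11** (Proof in Appendix B)**.** *Let $p\ge3$.*

1. *Let $\lambda,\gamma,\delta$ and $d$ be as in Theorem 5, and draw $T$ as in (1). Any algorithm that makes at most $\delta d^p$ measurements and outputs $\hat\Theta$ with $\|\hat\Theta\|\le1$ has $\mathbb E\langle\Theta,\hat\Theta\rangle^2\le\gamma$.*
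2. *For each $\alpha\in(0,1]$ there is $c=c(p,\alpha)>0$ such that the following holds for large $d$. For any algorithm that makes at most $cd^p$ measurements and outputs unit vectors $v_1,\dots,v_p$, there is a tensor $T$ on which $\langle T,v_1\otimes\cdots\otimes v_p\rangle<\alpha\|T\|_{\rm inj}$ with probability at least $1/2$.*

The order $d^p$ is optimal, since that many measurements reveal $T$. For large constant $\lambda$, the best rank-one approximation of $T$ is then close to $\Theta$.

A tensor-vector product $T(v_1,\dots,v_{p-1},\cdot)$ consists of $d$ measurements. A constant-factor approximation therefore needs $\Omega(d^{p-1})$ such products. For matrices, $\mathcal O(\log d)$ products suffice.

## 5 Conclusions

We have determined the minimax regret of polynomial bandits on wide action sets for every fixed degree $p\ge3$. The argument does not cover $p=2$, where the power method changes the picture. Our lower bound constants decay rapidly with $p$, and the sharp joint dependence on $p$ and $d$ remains open. So does the optimal dependence on $\lambda$ in Theorem 11. It would also be interesting to find the rank at which the regret moves from $d^{p/2}\sqrt n$ to $d^{(p+1)/2}\sqrt n$.

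# Appendix

### Organization of the Appendix and Roadmap of the Proof

Appendix A proves Theorem 5 from two lemmas about random unit vectors. Appendix B reduces noisy evaluations and exact measurements to sensing rules, and deduces Theorems 6 and 11. Appendix C proves the upper bounds. Appendix D states the published results that we use, labelled (T1)–(T6).

## A Sensing Lower Bound

### A.1 Proof of Theorem 5

Write $\kappa=\lambda\sqrt d$ and $u=(u_1,\dots,u_p)$. Note that $\kappa^2q=dr/8$.

We may assume that $\kappa\|a_t\|\le r$ always. To see this, note that $\Pi\preceq I$ gives $\|a_t\|\le1$. Replace each $a_t$ by $k$ consecutive copies of $a_t/\sqrt k$. Pass the sum of the $k$ resulting observations, divided by $\sqrt k$, to the original rule. This changes neither the constraints on $\Pi$ nor the law of $(\Theta,\hat\Theta)$, and we take $k\ge\kappa^2/r^2$.

The proof has four steps. Step 1 switches the signal off before the captured energy exceeds $q$. Steps 2 and 3 bound the information about one factor in this stopped model. Step 4 shows that the signal is rarely switched off.

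**Step 1: The stopped model.** Define the following functions of $(u,z_{<t})$:
$$\chi_t=\mathbf 1\Big\{\sum_{s\le t}\langle a_s,\Theta\rangle^2\le q\Big\},\qquad m_t=\kappa\,\chi_t\langle a_t,\Theta\rangle .$$
The sequence $\chi_t$ is non-increasing. For every $(u,z)$ we have $|m_t|\le r$ and $\sum_tm_t^2\le\kappa^2q$.

Let $\tilde{\mathbb P}$ be the law of $(u,z)$ when $u\sim\mu^{\otimes p}$ and $z_t=m_t+\xi_t$. Run the original and stopped models with the same $u$ and the same noise. If $\chi_N=1$ in the stopped run, the two runs coincide. Since $\langle\Theta,\hat\Theta\rangle^2\le1$,
$$\mathbb E\langle\Theta,\hat\Theta\rangle^2\le\tilde{\mathbb E}\langle\Theta,\hat\Theta\rangle^2+\tilde{\mathbb P}\big(\langle\Theta,\Pi\Theta\rangle>q\big).\tag{2}$$

Let $\mathbb Q=\mu^{\otimes p}\otimes N(0,I_N)$, under which $u$ and $z$ are independent. The density of $\tilde{\mathbb P}$ with respect to $\mathbb Q$ is $\Lambda=\exp\sum_t(m_tz_t-m_t^2/2)$. We can write
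$$\Lambda^2=\exp\Big(\sum_t(2m_tz_t-2m_t^2)\Big)\cdot\exp\Big(\sum_tm_t^2\Big).$$
The first factor has $\mathbb Q$-mean one, because $m_t$ depends only on $(u,z_{<t})$. Hence $\mathbb E_{\mathbb Q}\Lambda^2\le e^{dr/8}$. By Cauchy–Schwarz, every event $E$ satisfies
$$\tilde{\mathbb P}(E)\le\big(e^{dr/8}\,\mathbb Q(E)\big)^{1/2}.\tag{3}$$

**Step 2: One factor predicts little of the signal.** Let
$$b_t=\tilde{\mathbb E}\big[\chi_t\langle a_t,\Theta\rangle\ \big|\ u_1,z_{<t}\big].$$
Bayes' formula defines $b_t$ for every $(u_1,z_{<t})$. We claim that the vector $b=(b_1,\dots,b_N)$ satisfies
$$\tilde{\mathbb E}\|b\|^2\le5r^2.\tag{4}$$

Put $w=b/\|b\|$, with $w=0$ if $b=0$. Define
$$B_s=\sum_{t\le s}w_ta_t,\qquad M=\max_{0\le s\le N}|\langle B_s,\Theta\rangle|.$$
The tensors $B_s$ are functions of $(u_1,z)$. The indices with $\chi_t=1$ form an initial segment, so the tower property gives
$$\tilde{\mathbb E}\|b\|^2=\tilde{\mathbb E}\sum_tb_t\chi_t\langle a_t,\Theta\rangle\le\tilde{\mathbb E}\big[\|b\|\,M\big].$$
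By Cauchy–Schwarz, $\tilde{\mathbb E}\|b\|^2\le\tilde{\mathbb E}M^2$.

Because $\Pi\preceq I$, the linear map $v\mapsto\sum_tv_ta_t$ from $\mathbb R^N$ to $\mathcal V$ has norm at most one. Set $h_s=\sum_{t\le s}w_t^2\in[0,1]$. Then $\|B_s\|\le1$, so $M\le 1$, and $\|B_s-B_{s'}\|^2\le|h_s-h_{s'}|$.

For each interval $[jr^2,(j+1)r^2)$ that contains some $h_s$, select the first such index $s$. Every $B_s$ is within distance $r$ of a selected tensor. Apart from $B_0=0$, at most $r^{-2}$ tensors are selected. So if $M>2r$, one of these at most $r^{-2}$ tensors satisfies $|\langle B_s,\Theta\rangle|>r$.

Now work under $\mathbb Q$, and condition on $z$ and on all factors except $u_2$ and $u_3$. This is where we use $p\ge3$. The selected tensors are now fixed, while $u_2$ and $u_3$ remain independent and uniform. Each $\langle B_s,\Theta\rangle$ equals $u_2^\top Hu_3$ for a fixed matrix $H$ of Frobenius norm at most one. Lemma 12 and a union bound give
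$$\mathbb Q(M>2r)\le3r^{-2}e^{-dr/4}.$$
By (3) and the assumption on $d$,
$$\tilde{\mathbb P}(M>2r)\le\sqrt3\,r^{-1}e^{-dr/16}\le r^2.$$
Thus $\tilde{\mathbb E}M^2\le4r^2+r^2$, which proves (4).

**Step 3: Information about one factor.** Under $\tilde{\mathbb P}$, the conditional law of $z_t$ given $(u_1,z_{<t})$ is a mixture of the laws $N(m,1)$. Here $m$ follows the conditional law of $m_t$. Let $m'$ be an independent copy of $m$. The Kullback–Leibler divergence of this mixture from $N(0,1)$ is at most its $\chi^2$-divergence, which is
$$\mathbb Ee^{mm'}-1\le(\mathbb Em)^2+(\mathbb Em^2)^2\le\kappa^2b_t^2+r^2\,\mathbb Em^2 .$$
We used $|m|\le r\le1$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

Mutual information is at most the average divergence from any fixed reference law. The chain rule and (4) therefore give
$$I_{\tilde{\mathbb P}}(u_1;z)\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde{\mathbb P}_{z|u_1}\,\|\,N(0,I_N)\big)\le5\kappa^2r^2+r^2\kappa^2q\le6\lambda^2r^2d.\tag{5}$$
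The same argument applies to each factor $u_i$.

**Step 4: Conclusion.** Given $z$, the operator $\Pi(z)$ is fixed. Apply Lemma 13 to the posterior law of $u$ under $\tilde{\mathbb P}$, and average over $z$. The average divergence of the $i$-th posterior marginal from $\mu$ is $I_{\tilde{\mathbb P}}(u_i;z)$. By (5),
$$\tilde{\mathbb E}\langle\Theta,\Pi\Theta\rangle\le2\sqrt{p^p\delta}+48p^2\lambda^2r^2=\frac{\gamma q}4+\frac{3\gamma q}{16}\le\frac{\gamma q}2 .$$
By Markov's inequality, the last term of (2) is at most $\gamma/2$.

The operator $\hat\Theta\hat\Theta^\top$ is also a function of $z$. It lies between $0$ and $I$ and has trace at most $1\le\delta d^p$. The same computation gives $\tilde{\mathbb E}\langle\Theta,\hat\Theta\rangle^2\le\gamma q/2\le\gamma/2$. Substituting both bounds into (2) completes the proof. ∎

### A.2 Technical Results used in Proof of Theorem 5

**Lemma 12.** *Let $u,v\sim\mu$ be independent, and let $H$ be a matrix of Frobenius norm at most one. Then $\mathbb P(|u^\top Hv|>r)\le3e^{-dr/4}$ for all $r>0$.*

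**Proof.** Write $u=g/\|g\|$ and $v=g'/\|g'\|$ for independent standard Gaussian vectors $g,g'$. The lengths are independent of the directions. Let $\rho=(\mathbb E\|g\|)^2$. Since $\|g\|\ge\|g\|_1/\sqrt d$, we have $\rho\ge2d/\pi\ge d/2$. Hence $s=d/(4\rho)\le1/2$.

Let $\sigma_j$ be the singular values of $H$. Jensen's inequality applied to the lengths gives
$$\mathbb Ee^{(d/4)\,u^\top Hv}\le\mathbb Ee^{s\,g^\top Hg'}=\prod_j(1-s^2\sigma_j^2)^{-1/2}\le(1-s^2)^{-1/2}\le\frac2{\sqrt3}.$$
Apply Markov's inequality for $H$ and for $-H$. ∎

The next lemma bounds the captured energy using only the marginal laws of the factors.

**Lemma 13.** *Let $d\ge4$. Let $u_1,\dots,u_p$ be random unit vectors with an arbitrary joint law and marginals $\nu_1,\dots,\nu_p$, and let $\Theta=u_1\otimes\cdots\otimes u_p$. For every fixed operator $0\preceq\Pi\preceq I$ on $\mathcal V$,*
$$\mathbb E\langle\Theta,\Pi\Theta\rangle\le2\sqrt{\frac{p^p\operatorname{tr}\Pi}{d^p}}+\frac{8p}d\sum_{i=1}^p\mathrm{KL}(\nu_i\|\mu).$$

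**Proof.** By (T1), each $u_i$ can be coupled with some $v_i\sim\mu$ so that $\mathbb E\|u_i-v_i\|^2\le\frac4d\mathrm{KL}(\nu_i\|\mu)$. Realize all these couplings on one space by drawing each $v_i$ from its conditional law given $u_i$.

Let $V=v_1\otimes\cdots\otimes v_p$. Changing one factor at a time gives $\|\Theta-V\|\le\sum_i\|u_i-v_i\|$. Since $\Pi\preceq I$,
$$\mathbb E\langle\Theta,\Pi\Theta\rangle\le2\,\mathbb E\langle V,\Pi V\rangle+2p\sum_i\mathbb E\|u_i-v_i\|^2 .$$

It remains to bound the first term. Let $S=\mathbb EVV^\top$, and let $(v_1',\dots,v_p')$ be an independent copy of $(v_1,\dots,v_p)$. The vectors $v_1,\dots,v_p$ may be dependent. For each $i$, however, $v_i$ and $v_i'$ are independent and uniform. Hölder's inequality gives
$$\operatorname{tr}S^2=\mathbb E\prod_i\langle v_i,v_i'\rangle^2\le\prod_i\big(\mathbb E\langle v_i,v_i'\rangle^{2p}\big)^{1/p}=\frac{1\cdot3\cdots(2p-1)}{d(d+2)\cdots(d+2p-2)}\le\frac{p^p}{d^p}.$$
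Finally, $\mathbb E\langle V,\Pi V\rangle=\operatorname{tr}(\Pi S)\le(\operatorname{tr}\Pi^2\cdot\operatorname{tr}S^2)^{1/2}$, and $\operatorname{tr}\Pi^2\le\operatorname{tr}\Pi$. ∎

## B Bandit and Query Lower Bounds

### B.1 Proof of Lemma 4

Let $\kappa=\lambda\sqrt d$ and $\phi_t=\sigma x_t^{\otimes p}$. Then $y_t=\langle T,\phi_t\rangle+\xi_t$ and $\|\phi_t\|\le\sigma$. Define
$$\Sigma_t=\Big(I+\sum_{s\le t}\phi_s\phi_s^\top\Big)^{-1},\qquad v_t=1+\langle\phi_t,\Sigma_{t-1}\phi_t\rangle .$$

Each $\phi_s$ is a function of $y_{<s}$. So, given $\Theta$ and $y_{<t}$, the density of $T$ is proportional to
$$\exp\Big(-\tfrac12\|T-\kappa\Theta\|^2-\tfrac12\sum_{s<t}(y_s-\langle T,\phi_s\rangle)^2\Big).$$
This is a Gaussian density with covariance $\Sigma_{t-1}$ and mean $\Sigma_{t-1}(\kappa\Theta+\sum_{s<t}y_s\phi_s)$. Set
$$a_t=\frac{\Sigma_{t-1}\phi_t}{\sqrt{v_t}},\qquad z_t=\frac{y_t-\langle\phi_t,\Sigma_{t-1}\sum_{s<t}y_s\phi_s\rangle}{\sqrt{v_t}} .$$
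Given $\Theta$ and $y_{<t}$, we then have $z_t\sim N(\kappa\langle a_t,\Theta\rangle,1)$.

The map $y\mapsto z$ is a triangular bijection of $\mathbb R^n$ that does not involve $\Theta$. Hence $a_t$ is a function of $z_{<t}$, and $\hat\Theta=\hat x^{\otimes p}$ is a function of $z$.

By the Sherman–Morrison formula, $a_ta_t^\top=\Sigma_{t-1}-\Sigma_t$. Summing over $t$ gives $\Pi=I-\Sigma_n\preceq I$. Also $\operatorname{tr}\Pi=\sum_t\|a_t\|^2\le n\sigma^2$. ∎

### B.2 Proof of Theorem 6

Let $K=4\sqrt{p\log(5p)}$ and $\beta=(\omega/(2\sqrt p))^p$. Choose $\lambda=8K/\beta$ and $\gamma=\beta^2/64$, and let $\delta$ be given by Theorem 5. Draw $f_T$ as in (1), with
$$\sigma=\min\Big\{\frac1{2\lambda\sqrt d},\ \sqrt{\frac{\delta d^p}n}\Big\}.$$

**Step 1: The output misses the spike.** Condition on the internal randomness of the algorithm. Since $n\sigma^2\le\delta d^p$, Lemma 4 and Theorem 5 give $\mathbb E\langle\Theta,\hat x^{\otimes p}\rangle^2\le\gamma$ for large $d$. By Markov's inequality, the event
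$$F=\{|\langle\Theta,\hat x^{\otimes p}\rangle|\le\beta/4\}$$
has probability at least $3/4$.

**Step 2: Missing the spike is costly.** Let $E$ be the event that
$$\|W\|_{\rm inj}\le K\sqrt d,\qquad\|W\|\le2d^{p/2},\qquad\max_{x\in\mathcal A}\langle\Theta,x^{\otimes p}\rangle\ge\beta .\tag{6}$$
By Lemma 14, $\mathbb P(E)\ge3/4$ for large $d$, so $\mathbb P(E\cap F)\ge1/2$. Hence there is a pair $(\Theta,W)$ satisfying (6) for which $F$ has conditional probability at least $1/2$. Fix this pair and let $f=f_T$.

On $\mathbb B$ we have $|f|\le\sigma(\lambda+K)\sqrt d\le1$. Moreover,
$$\max_{\mathcal A}f\ge\sigma(\lambda\beta-K)\sqrt d=7K\sigma\sqrt d .$$
On the event $F$,
$$f(\hat x)\le\sigma(\lambda\beta/4+K)\sqrt d=3K\sigma\sqrt d .$$
The difference is at least $4K\sigma\sqrt d=4K\min\{1/(2\lambda),\sqrt{\delta d^{p+1}/n}\}$. This proves the first claim.

**Step 3: Regret and kernel norm.** Given a bandit algorithm, let $\hat x$ be its action in a uniformly random round. Its regret equals $n\,\mathbb E[\max_{\mathcal A}f-f(\hat x)]$, and the quantity inside the expectation is non-negative. The bound on $\mathcal R_n^*$ follows.

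The kernel $\langle x,y\rangle^p$ has feature map $x^{\otimes p}$, so the kernel norm of $f$ is at most $\sigma\|T\|$. For $d\ge\lambda$, (6) gives $\|T\|\le3d^{p/2}$. If $n\ge d^{2p}$, then $\sigma\le\sqrt\delta\,d^{-p/2}$, and so $\sigma\|T\|\le3\sqrt\delta\le1$. ∎

### B.3 Proof of Theorem 11

Condition on the internal randomness of the algorithm. Let $a_t$ be the unit tensor obtained by orthonormalizing the $t$-th query against $a_1,\dots,a_{t-1}$. If the query lies in their span, let $a_t$ be any unit tensor orthogonal to them. All answers are then determined by the numbers $z_t=\langle T,a_t\rangle$.

By induction on $t$, given $\Theta$ and $z_{<t}$, the projection of $W$ onto the orthogonal complement of $a_1,\dots,a_{t-1}$ is standard Gaussian. So the conditional law of $z_t$ is $N(\lambda\sqrt d\langle a_t,\Theta\rangle,1)$. The operator $\Pi$ is an orthogonal projection whose trace is the number of measurements. Part 1 now follows from Theorem 5.

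For part 2, take $K$ as above, $\lambda=4K/\alpha$, $\gamma=\alpha^2/64$ and $c=\delta$. Put $\hat\Theta=v_1\otimes\cdots\otimes v_p$. By part 1 and Lemma 14, with probability at least $1/2$ both $|\langle\Theta,\hat\Theta\rangle|\le\alpha/4$ and $\|W\|_{\rm inj}\le K\sqrt d$ hold. In that case
$$\langle T,\hat\Theta\rangle\le2K\sqrt d<3K\sqrt d\le\alpha(\lambda-K)\sqrt d\le\alpha\|T\|_{\rm inj}.$$
Averaging over $T$ gives the claim. ∎

### B.4 Technical Results used in Proofs of Theorems 6 and 11

**Lemma 14.** *Each inequality in (6) holds with probability tending to one as $d\to\infty$, uniformly over $\omega$-wide sets $\mathcal A$.*

**Proof.** The sphere has a $1/(2p)$-net with at most $(5p)^d$ points. Replacing each $v_i$ by a nearest net point changes $\langle W,v_1\otimes\cdots\otimes v_p\rangle$ by at most $\|W\|_{\rm inj}/2$. A union bound gives
$$\mathbb P(\|W\|_{\rm inj}>K\sqrt d)\le(5p)^{pd}e^{-K^2d/8}=(5p)^{-pd}.$$
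The second inequality follows from Chebyshev's inequality for $\|W\|^2$.

For the third, write $u_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. Set $g=p^{-1/2}\sum_ig_i$ and $h_i=g_i-g/\sqrt p$. Then $g$ is standard Gaussian, and each $h_i$ is independent of $g$ with covariance $(1-1/p)I$.

Let $x^*=x^*(g)$ maximize $\langle g,x\rangle$ over $\mathcal A$. The maximum has mean at least $\omega\sqrt d$, and variance at most one by (T2). Each $\langle h_i,x^*\rangle$ has mean zero and variance at most one. By Chebyshev's inequality, with probability $1-\mathcal O_{p,\omega}(1/d)$ we have, for all $i$,
$$\langle g,x^*\rangle\ge\tfrac78\omega\sqrt d,\qquad|\langle h_i,x^*\rangle|\le\frac{\omega\sqrt d}{8\sqrt p},\qquad\|g_i\|\le\tfrac32\sqrt d .$$
Then $\langle u_i,x^*\rangle\ge\omega/(2\sqrt p)$ for every $i$, and so $\langle\Theta,(x^*)^{\otimes p}\rangle\ge\beta$. ∎

**Lemma 15.** *For each $c>0$ there is $\omega>0$ such that every $\mathcal A\subset\{\pm d^{-1/2}\}^d$ with $|\mathcal A|\ge e^{cd}$ is $\omega$-wide.*

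**Proof.** Choose $h\in(0,1/2)$ whose binary entropy, in nats, is at most $c/2$. A Hamming ball of radius $hd$ has at most $e^{cd/2}$ points. A greedy packing of $\mathcal A$ therefore has at least $e^{cd/2}$ points at pairwise Euclidean distance at least $2\sqrt h$. Apply Sudakov's inequality from (T2). ∎

## C Regret Upper Bounds

### C.1 Proof of Theorem 8

If $\epsilon_*\ge1$, the regret is at most $2n\le2n\epsilon_*$, which is the claim. So assume $\epsilon_*<1$. For the analysis, let all $L$ phases run even if the horizon is reached first.

**Step 1: Accuracy of one phase.** Condition on the history before phase $\ell$. Let $x_1,x_2,\dots$ be the points played in this phase, and let $G=\sum_j\Phi(x_j)\Phi(x_j)^\top$. Then $G\succeq n_\ell A_\pi$, and the two matrices have the same range. For $x\in S_\ell$,
$$\hat f_\ell(x)-f(x)=\langle\xi,\psi(x)\rangle,\qquad\psi(x)_j=\Phi(x_j)^\top G^\dagger\Phi(x),$$
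where $\xi$ is the noise vector of the phase. The map $\psi$ is polynomial of degree at most $p$, and
$$\|\psi(x)\|^2=\Phi(x)^\top G^\dagger\Phi(x)\le9D/n_\ell .$$

Say that phase $\ell$ *fails* if $\sup_{S_\ell}|\hat f_\ell-f|>\epsilon_\ell$. We have $\epsilon_\ell=\sqrt{9D/n_\ell}\,(\Gamma+2\sqrt{L-\ell})$. By Lemma 17 and (T2), the phase fails with probability at most $e^{-2(L-\ell)}\le4^{-(L-\ell)}$.

**Step 2: Summing over phases.** Let $J$ be the first phase that fails, with $J=L+1$ if none does. By induction, for every $\ell\le J$ the set $S_\ell$ contains a maximizer of $f$, and each of its points is suboptimal by at most $8\cdot2^{-\ell}$. The sets are nested, so the expected regret is at most
$$\sum_{\ell=1}^L8\cdot2^{-\ell}(n_\ell+4D)+8n\,\mathbb E\,2^{-J}.$$

Since $2^L\le2/\epsilon_*$, the sum is at most a universal constant times
$$D\sum_{\ell\le L}2^\ell(\Gamma^2+L-\ell)=\mathcal O(D\Gamma^22^L)=\mathcal O(n\epsilon_*).$$
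For the second term,
$$\mathbb E\,2^{-J}\le2^{-L-1}+\sum_{\ell\le L}4^{-(L-\ell)}2^{-\ell}\le3\cdot2^{-L}\le3\epsilon_* .$$
The regret is therefore $\mathcal O(n\epsilon_*)=\mathcal O(\Gamma\sqrt{Dn})$. ∎

### C.2 Technical Results used in Proof of Theorem 8

**Lemma 16.** *Every non-empty compact $S\subset\mathbb R^d$ has a good design.*

**Proof.** Let $k\le D$ be the dimension of the span of $\Phi(S)$. Take the design $\pi_0$ from (T3), and choose coordinates on the span in which $A_{\pi_0}=I_k$. Then $\|\Phi(x)\|^2\le k$ on $S$. Equality holds at every atom, because the $\pi_0$-average of $\|\Phi\|^2$ is $k$.

By (T4) there are weights $s(x)\ge0$ on at most $4k$ of these atoms with
$$I\preceq\sum_xs(x)\Phi(x)\Phi(x)^\top\preceq9I .$$
Taking traces gives $\sum_xs(x)\le9$. The normalized weights $\pi$ thus satisfy $A_\pi\succeq I/9$. ∎

**Lemma 17.** *Let $\psi:\mathbb R^d\to\mathbb R^N$ be a polynomial map of degree at most $p$. Let $U=\{\psi(x)/\|\psi(x)\|:\psi(x)\ne0\}$ and $v=2d\log_2(8ep)$.*

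1. *For $\eta\in(0,2]$, every $\eta$-separated subset of $U$ has at most $e(v+1)(2e\pi/\eta)^v$ points.*
2. *If $\|\psi\|\le\rho$ on a set $S$ and $\xi\sim N(0,I_N)$, then $\mathbb E\sup_{x\in S}|\langle\xi,\psi(x)\rangle|\le C_0\,\rho\sqrt{d\log(2p)}$ for a universal $C_0\ge2$.*

**Proof.** By (T5), the half-spaces $H_x=\{\xi:\langle\xi,\psi(x)\rangle>0\}$ form a class of VC dimension at most $v$. The Gaussian measure of $H_x\triangle H_y$ is $1/\pi$ times the angle between $\psi(x)$ and $\psi(y)$. This angle is at least the distance between the corresponding points of $U$. The packing bound in (T5) gives part 1.

For part 2, Dudley's inequality from (T2), applied to $U\cup(-U)$, gives $\mathbb E\sup_{u\in U}|\langle\xi,u\rangle|=\mathcal O(\sqrt v)$. Multiply by $\rho$. ∎

### C.3 Proof of Corollary 10

*Upper bound.* We run exponential weights on the feature map, as in Pacchiano et al. (2018). Take a good design $\pi$ on $\mathcal A$ and put $\psi=(A_\pi^\dagger)^{1/2}\Phi$, so that $\|\psi\|\le3\sqrt D$ on $\mathcal A$. Every $f\in\mathcal F$ equals $\langle\theta,\psi\rangle$ on $\mathcal A$ for some $\theta$ with $\|\theta\|^2=\mathbb E_\pi f^2\le1$.

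Cover the directions of $\psi(\mathcal A)$ using part 1 of Lemma 17, and cover the lengths by a grid. This gives a subset of $\mathcal A$ whose image is a $1/n$-net of $\psi(\mathcal A)$ and whose log-cardinality is $\mathcal O_p(d\log(nD))$. Restricting the player to this subset costs at most one unit of regret. Now apply (T6), and note that $\log(nD)=\mathcal O_p(\log n)$.

*Lower bound.* Let $h=2\sqrt{\log(2n)}$, and let $\bar\xi_t$ be $\xi_t$ clipped to $[-h,h]$. For $f\in\mathcal F$, the functions $f_t=(f+\bar\xi_t)/(1+h)$ belong to $\mathcal F$ and can be drawn in advance. The regret on this sequence is $1/(1+h)$ times the regret on $f$.

Run an adversarial algorithm in the stochastic problem by passing it $y_t/(1+h)$, clipped to $[-1,1]$. With probability at least $1-1/(2n)$, all $|\xi_t|\le h$, and it receives exactly the values $f_t(x_t)$. The regret on $f$ never exceeds $2n$. Hence $\mathcal R_n^*\le(1+h)\mathcal R_n^{\rm adv}+1$, and Theorem 6 gives the claim. ∎

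## D Technical Results

**(T1) Transport inequality on the sphere** (Bakry and Émery, 1985; Otto and Villani, 2000). Let $d\ge3$ and let $\nu$ be a probability measure on the unit sphere of $\mathbb R^d$. There is a coupling of $u\sim\nu$ and $v\sim\mu$ with $\mathbb E\|u-v\|^2\le\frac2{d-2}\mathrm{KL}(\nu\|\mu)$.

**(T2) Gaussian inequalities** (see Boucheron et al., 2013). Let $\xi$ be a standard Gaussian vector.

- If $F$ is $\rho$-Lipschitz, then $\operatorname{Var}F(\xi)\le\rho^2$ and $\mathbb P(F(\xi)>\mathbb EF(\xi)+\rho s)\le e^{-s^2/2}$ for $s\ge0$.
- Let $U$ be a bounded set, and let $\mathcal N(\eta)$ be the largest size of an $\eta$-separated subset of $U$. The inequalities of Sudakov and Dudley state that, for universal $c,C>0$,
$$c\sup_{\eta>0}\eta\sqrt{\log\mathcal N(\eta)}\le\mathbb E\sup_{u\in U}\langle\xi,u\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta .$$

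**(T3) Optimal design** (Kiefer and Wolfowitz, 1960). If a compact set $Z$ spans $\mathbb R^k$, there is a finitely supported probability measure on $Z$ whose second moment matrix $A$ satisfies $z^\top A^{-1}z\le k$ for all $z\in Z$.

**(T4) Sparsification** (Batson et al., 2012). If finitely many vectors satisfy $\sum_jz_jz_j^\top=I_k$, there are weights $s_j\ge0$, at most $4k$ of them non-zero, with $I\preceq\sum_js_jz_jz_j^\top\preceq9I$.

**(T5) VC bounds.** Suppose $P(x,\xi)$ is a polynomial of degree at most $p$ in $x\in\mathbb R^d$ for each $\xi$. Then the sets $\{\xi:P(x,\xi)>0\}$, indexed by $x$, form a class of VC dimension at most $2d\log_2(8ep)$ (Goldberg and Jerrum, 1995). In a class of VC dimension at most $v$, and under any probability measure, a family whose pairwise symmetric differences have measure at least $\eta\in(0,1]$ has at most $e(v+1)(2e/\eta)^v$ members (Haussler, 1995).

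**(T6) Adversarial linear bandits** (Bubeck et al., 2012). Given $N$ actions in $\mathbb R^D$ and linear rewards bounded by one in absolute value on these actions, exponential weights with John's exploration has expected regret $\mathcal O(\sqrt{Dn\log N})$.
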